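# Lower bounds for two classes of subtraction-free formulae for the traces of inverse powers of a tridiagonal matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B$ be an $N\times N$ upper bidiagonal matrix with positive bidiagonal entries. The known subtraction-free formulae for the traces $J_p=\mathrm{Tr}((BB^\top)^{-p})$, $p=1,\dots,M$, take a number of operations of order $M^2N$. We give one which takes $O(MN\log(2\min(M,N)))$ operations and divides only by the squared diagonal entries. We then prove two lower bounds. First, for $M<N$, a subtraction-free formula which divides only by monomials in the entries needs at least $(MN-2)/8$ additions, even for the single trace $J_M$. Second, consider linear recurrence relations in $p$ which generate all the traces, and whose coefficients and initial values are subtraction-free rational functions of the squared entries, independent of $p$. Their minimal order is $\Theta(N\log N)$, whereas order $N$ suffices with subtraction.

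## 1 Introduction

Shifts for singular value algorithms of qd type are often determined from a lower bound of the minimal singular value $\sigma_{\min}(B)$ of an upper bidiagonal matrix $B$ [3, 9]. One source of such bounds is the sequence of traces
$$J_M(B)=\mathrm{Tr}((BB^\top)^{-M}),\qquad M=1,2,\dots .$$
Kimura, Yamashita and Nakamura [7] showed that $J_M(B)^{-1/(2M)}$ increases to $\sigma_{\min}(B)$. Yamamoto [12] studied how good a bound the first two traces can give. We are concerned with the cost of computing the traces.

Let $N$ be the size of $B$. The formula in [7] is a linear recurrence relation in the exponent for $2N$ quantities. It gives $J_1,\dots,J_M$ in $O(MN)$ operations, but it contains subtraction. The same authors later found a formula without subtraction, in which cancellation cannot occur [14]. Yamashita, Kimura and Yamamoto [15] obtained another one by differentiating a factorization of the characteristic polynomial, and Yamashita [13] related the two and simplified the latter. These three subtraction-free formulae contain convolution sums and have cost of order $M^2N$. Apart from constants, they divide only by the squared diagonal entries of $B$. We know of no earlier lower bound for such formulae that grows linearly in both $M$ and $N$ for a single trace.

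In this paper, we examine how much of the extra factor $M$ is necessary. The results are the following.

- The traces $J_1,\dots,J_M$ are obtained without subtraction in $O(MN\log(2\min(M,N)))$ operations. There are $N$ divisions, and the working storage is $O(M)$ (Theorem 2.4).
- Let $M<N$. A subtraction-free formula for $J_M$ alone which divides only by monomials in the entries contains at least $(MN-2)/8$ additions (Theorem 3.3). This class contains the formulae in [13, 14, 15]. Within it, our formula is optimal up to a factor $O(\log 2M)$.
- Suppose that a linear recurrence relation in the exponent generates all the traces, and that its coefficients and initial values are fixed subtraction-free rational functions of the squared entries. Arbitrary divisions are allowed here. Then it involves at least $\frac12N\log_2N$ quantities, and this is attained up to a constant factor (Theorem 4.4). In particular, no subtraction-free relation of this kind has order $O(N)$, as the relation in [7] does.

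The second result belongs to the theory of monotone computation; see [4] for the relation between this model and general subtraction-free computation. Its proof uses the exchange of monomials of Schnorr [11] and the parse trees of Jerrum and Snir [6]. The third result concerns positive realizations [1]. Lower bounds for a fixed numerical sequence, such as those in [10], cannot yield it, because for each fixed $B$ the eigenvalues give a nonnegative realization of order $N$. The obstruction comes from the dependence on $B$.

Section 2 derives the new formula. Section 3 proves the lower bound on the number of additions. Section 4 treats the order of linear recurrence relations. Section 5 contains concluding remarks.

## 2 Derivation of a faster formula for the traces

We first fix notation. The diagonal entries of $B$ are $\sqrt{q_1},\dots,\sqrt{q_N}$ and its upper subdiagonal entries are $\sqrt{e_1},\dots,\sqrt{e_{N-1}}$, where all $q_i$ and $e_i$ are positive. A unit matrix is denoted by $I$ and a vector of ones by $\mathbf 1$. As in [15], we start from
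$$F_i=\frac{e_{i-1}}{q_i},\qquad h_1=\frac1{q_1},\qquad h_i=F_ih_{i-1}+\frac1{q_i},\qquad i=2,\dots,N. \tag{1}$$
In proofs, we also use positive variables $l_1,m_1,\dots,l_N,m_N$ such that
$$q_i=\frac1{l_im_i},\qquad e_i=\frac1{m_il_{i+1}}. \tag{2}$$
They are the lengths and masses of a Stieltjes string [5]. Given $B$, we may choose $l_1$ freely and solve (2) for the others. Let $s_i=l_1+\dots+l_i$.

**Lemma 2.1.** The matrix $(BB^\top)^{-1}$ is similar to the matrix $G$ with entries
$$G_{ik}=s_{\min(i,k)}\,m_k=\begin{cases}h_k,&k\le i,\\ h_iF_{i+1}\cdots F_k,&k>i.\end{cases} \tag{3}$$

*Proof.* For $j\le i$, back substitution gives
$$(B^{-1})_{ji}=(-1)^{i-j}\sqrt{\frac{e_j\cdots e_{i-1}}{q_j\cdots q_i}}=(-1)^{i-j}\sqrt{l_jm_i}.$$
Hence the $(i,k)$-entry of $(BB^\top)^{-1}$ is $(-1)^{i+k}\sqrt{m_im_k}\,s_{\min(i,k)}$. Conjugation by $\mathrm{diag}((-1)^i\sqrt{m_i})$ gives the first expression in (3). The second follows from $F_i=m_i/m_{i-1}$ and $h_i=s_im_i$. $\square$

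For an interval $K$ of indices, let $G_K$ be the principal submatrix of $G$ on $K$, and let $h_K=(h_i)_{i\in K}$. By (3), the product of $G_K$ and a vector $v$ is given by
$$a_i=a_{i-1}+h_iv_i,\qquad b_i=F_{i+1}(b_{i+1}+v_{i+1}),\qquad (G_Kv)_i=a_i+h_ib_i, \tag{4}$$
where $a_{\min K-1}=0$ and $b_{\max K}=0$. This takes $O(|K|)$ additions and multiplications.

### 2.1 Derivation - bisection

Let an interval $K$ be divided into a left part $K_1$ and a right part $K_2$. Let $X=G_K$, and let $Y$ be obtained from $X$ by replacing the block with rows in $K_2$ and columns in $K_1$ by zero. A product with $Y$ is also given by (4), if the sum $a_i$ is restarted from zero on entering $K_2$.

**Lemma 2.2.** Let $w$ be the vector equal to $0$ on $K_1$ and to $1$ on $K_2$. Define
$$x^{(1)}=z^{(1)}=w,\qquad x^{(p+1)}=Xx^{(p)},\qquad z^{(p+1)}=Yz^{(p)}+Xx^{(p)}. \tag{5}$$
Then, for $p=1,2,\dots$,
$$\mathrm{Tr}(G_K^p)=\mathrm{Tr}(G_{K_1}^p)+\mathrm{Tr}(G_{K_2}^p)+\sum_{k\in K_1}h_kz_k^{(p)}. \tag{6}$$

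*Proof.* Since $Y$ is block triangular, the first two terms on the right of (6) add up to $\mathrm{Tr}(Y^p)$. By (3), we have $X-Y=wy^\top$, where $y$ equals $h_{K_1}$ on $K_1$ and vanishes on $K_2$. Taking the trace of
$$X^p-Y^p=\sum_{k=0}^{p-1}X^k(X-Y)Y^{p-1-k},$$
we obtain
$$\mathrm{Tr}(X^p)-\mathrm{Tr}(Y^p)=y^\top\sum_{k=0}^{p-1}Y^{p-1-k}X^kw=y^\top z^{(p)}.\qquad\square$$

We halve $K$ repeatedly until single indices remain. For these, $\mathrm{Tr}(G_{\{i\}}^p)=h_i^p$. There are $\lceil\log_2|K|\rceil$ levels, and the intervals on each level are disjoint. Thus $\mathrm{Tr}(G_K^p)$ for $p=1,\dots,M$ are obtained in
$$O(M|K|\log(2|K|)) \tag{7}$$
additions and multiplications. Splitting by a rank-one change is familiar from Cuppen's method [2], and a similar halving is used for cyclic shortest paths in [8].

### 2.2 Derivation - concatenation

When $N>M$, we use bisection only on intervals of length at most $M$, and we join these intervals by power series in a parameter $\lambda$. For an interval $K$ with largest index $d$, let $\varphi_K=(h_iF_{i+1}\cdots F_d)_{i\in K}$ and
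$$R_K=\lambda(I-\lambda G_K)^{-1},\qquad f_K=h_K^\top R_K\varphi_K,\qquad S_K=\sum_{p\ge1}\mathrm{Tr}(G_K^p)\lambda^p .$$

**Lemma 2.3.** Let $P=\{1,\dots,c\}$ and $K=\{c+1,\dots,d\}$. Put $\psi=(F_{c+1}\cdots F_k)_{k\in K}$ and
$$g=\psi^\top R_K\mathbf 1,\qquad t=1+h_K^\top R_K\mathbf 1,\qquad \tilde t=\psi_d+\psi^\top R_K\varphi_K .$$
Then
$$S_{P\cup K}=S_P+S_K+\frac{\lambda}{1-f_Pg}\,\frac{d(f_Pg)}{d\lambda},\qquad f_{P\cup K}=f_K+\frac{t\,\tilde t\,f_P}{1-f_Pg}. \tag{8}$$

*Proof.* By (3),
$$G_{P\cup K}=\begin{pmatrix}G_P&\varphi_P\psi^\top\\ \mathbf 1h_P^\top&G_K\end{pmatrix},\qquad \varphi_{P\cup K}=\begin{pmatrix}\psi_d\varphi_P\\ \varphi_K\end{pmatrix}.$$
The Schur complement of the first diagonal block in $I-\lambda G_{P\cup K}$ is $I-\lambda G_K-\lambda f_P\mathbf 1\psi^\top$. Therefore
$$\det(I-\lambda G_{P\cup K})=\det(I-\lambda G_P)\det(I-\lambda G_K)\,(1-f_Pg).$$
Applying $-\lambda\frac{d}{d\lambda}\log$ gives the first identity.

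Let $y_P$ and $y_K$ be the two parts of $R_{P\cup K}\varphi_{P\cup K}$, and let $\gamma=h_P^\top y_P$. The two block rows give
$$y_P=(\psi_d+\psi^\top y_K)R_P\varphi_P,\qquad y_K=R_K(\varphi_K+\gamma\mathbf 1).$$
Hence $\gamma=f_P(\tilde t+g\gamma)$ and $f_{P\cup K}=\gamma+h_K^\top y_K=f_K+t\gamma$. Eliminating $\gamma$ gives the second identity. $\square$

Evaluation of (8) needs neither subtraction nor division. Indeed, if $f_Pg=\sum_{k\ge1}\kappa_k\lambda^k$, then the coefficients of $(1-f_Pg)^{-1}$ satisfy $r_0=1$ and $r_p=\sum_{k=1}^p\kappa_kr_{p-k}$.

**Algorithm 1.** Computation of $J_1(B),\dots,J_M(B)$. All series are truncated after degree $M$.

1. Divide $\{1,\dots,N\}$ into consecutive intervals of length $M$, the last of which may be shorter.
2. For each interval $K$, from left to right:
   - (a) compute $F_i$ and $h_i$ on $K$ by (1);
   - (b) compute $S_K$ by bisection;
   - (c) compute $f_K$ and, unless $K$ is the first interval, $g$, $t$ and $\tilde t$;
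   - (d) unless $K$ is the first interval, join it to the union $P$ of the preceding intervals by (8).
3. Return the coefficients of $S_{\{1,\dots,N\}}$.

Step (c) consists of $O(M)$ products of the form (4) and inner products, so it costs $O(M|K|)$. Step (d) costs $O(M^2)$ and is executed fewer than $N/M$ times. The cost of step (b) is (7), and its subintervals can be treated one at a time. Only two series and one value $h_i$ are passed to the next interval. We have proved the first main theorem.

**Theorem 2.4.** Algorithm 1 computes $J_1(B),\dots,J_M(B)$ with the $N$ divisions $1/q_i$ and
$$O\bigl(MN\log(2\min(M,N))\bigr)$$
additions and multiplications of nonnegative quantities. It reads the input once and uses $O(M)$ working storage.

**Remark 2.5.** The gain concerns large $M$. For $M=2$, the implementation in [15] is cheaper than Algorithm 1.

## 3 A lower bound of the computational cost for a single trace

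A *monotone formula* is a fixed finite sequence of additions and multiplications, each with two operands. An operand is either an earlier result or a positive constant times a monomial in the $q_i$ and $e_i$. Arbitrary real exponents are allowed in these monomials. The formula must give the correct value for all positive inputs.

Thus square roots of the inputs and division by monomials are available, but division by a computed sum is not. Algorithm 1 and the formulae in [13, 14, 15] are monotone, once operations with a zero operand are omitted. We count only additions.

We substitute (2) and regard the $l_i$ and $m_i$ as independent variables. The *index* of $l_i$ and of $m_i$ is $i$. By Lemma 2.1,
$$J_M=\sum l_{j_1}m_{i_1}\cdots l_{j_M}m_{i_M}, \tag{9}$$
where the sum is over all sequences with
$$j_1\le i_1\ge j_2\le i_2\ge\dots\ge j_M\le i_M\ge j_1 .$$
Each monomial of $J_M$ has bidegree $(M,M)$ in the variables $l$ and $m$. For a monomial $\mu$, let $\eta_t(\mu)$ be its total degree in $l_1,\dots,l_t$ minus its total degree in $m_1,\dots,m_t$. Note that $\eta_t(\mu\mu')=\eta_t(\mu)+\eta_t(\mu')$.

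**Lemma 3.1.** If a monomial $\mu$ of $J_M$ contains a variable of index at most $t$ and a variable of index greater than $t$, then $\eta_t(\mu)\ge1$.

*Proof.* In the notation of (9), $\eta_t(\mu)$ is the number of $r$ with $j_r\le t<i_r$. The cyclic sequence $j_1,i_1,\dots,j_M,i_M$ passes somewhere from a value at most $t$ to a value greater than $t$. Only the steps from $j_r$ to $i_r$ can increase. $\square$

Let $\mathcal P$ be the set of pairs $(j,i)$ with $1\le j<i\le N$ and $i-j\le M$. For such a pair, put $d=i-j$ and
$$\mu_{ji}=\xi\zeta,\qquad \xi=l_j^{\,d}m_j^{\,d-1},\qquad \zeta=l_i^{\,M-d}m_i^{\,M-d+1}. \tag{10}$$
This monomial occurs in (9): take $j_1,\dots,j_d$ and $i_1,\dots,i_{d-1}$ equal to $j$, and all the other indices equal to $i$. Any two of $j$, $i$ and $d$ determine the pair.

Consider a monotone formula for $J_M$ with $A$ additions, whose results are $U_1,\dots,U_A$. Collecting the multiplications, we write
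$$U_k=T_{2k-1}+T_{2k}\quad(k=1,\dots,A),\qquad J_M=T_0 .$$
Each *term* $T$ is the product of a positive constant, a monomial $w_T$ and a list of earlier sums $U_k$, which may be empty or contain repetitions.

We may assume that every $w_T$ has nonnegative exponents. To see this, define the content of a positive combination of monomials by taking the least exponent of each variable. The content of a product is the product of the contents. Divide each equation $U_k=T_{2k-1}+T_{2k}$ by the content of $U_k$, and compensate in the monomials $w_T$ wherever $U_k$ is used. Then $w_T$ is the content of $T$. Its exponents are nonnegative, since $T$ is either $J_M$ or a summand of a sum of content $1$.

A *parse tree* has a root labelled $T_0$. A node labelled $T$ has one child for each factor $U_k$ in its list, and this child is labelled $T_{2k-1}$ or $T_{2k}$. The *value* of a node is the product of the $w_T$ over its subtree. Since nothing cancels, the monomials of $J_M$ are exactly the values of the roots of parse trees.

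For each $(j,i)\in\mathcal P$, fix a parse tree with value $\mu_{ji}$. For a term $T$ occurring in these trees, let $j^*(T)$ be the largest $j$, and $i^*(T)$ the smallest $i$, among the pairs whose tree contains $T$.

In the tree of $(j,i)$, we say that a node *meets* $\xi$ if its value contains a variable of index $j$. It *holds* $\xi$ if its value contains $l_j$ and $m_j$ with the full exponents in (10). The same words are used for $\zeta$ and the index $i$.

**Lemma 3.2.** Consider a node labelled $T$ in the tree of $(j,i)$.

1. If it meets $\xi$ and none of its children holds $\xi$, then $j=j^*(T)$.
2. If it meets $\zeta$ and none of its children holds $\zeta$, then $i=i^*(T)$.

*Proof.* We prove the first assertion. Suppose that $T$ also occurs in the tree of a pair $(j',i')$ with $j'>j$. All the variables of $\mu_{j'i'}$ have index greater than $j$, so the same is true of $w_T$. Hence some child of the given node meets $\xi$. By assumption, it does not hold $\xi$.

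Let $\alpha$ be the value of this child. Let $\alpha'$ be the value of the child belonging to the same factor $U_k$ at a node labelled $T$ in the other tree. Write
$$\mu_{ji}=\alpha\beta,\qquad \mu_{j'i'}=\alpha'\beta'.$$
Both $\alpha$ and $\beta$ contain a variable of index $j$. Exchanging the two subtrees shows that $\alpha\beta'$ and $\alpha'\beta$ are monomials of $J_M$.

By homogeneity, $\alpha'$ has the degree of $\alpha$ and $\beta'$ has the degree of $\beta$. Thus each of $\alpha'$ and $\beta'$ contains a variable, necessarily of index greater than $j$. Lemma 3.1 now gives
$$2\le\eta_j(\alpha\beta')+\eta_j(\alpha'\beta)=\eta_j(\mu_{ji})+\eta_j(\mu_{j'i'})=1+0,$$
a contradiction.

For the second assertion, suppose that $i'<i$. The same exchange gives two monomials, each containing a variable of index $i$ and a variable of smaller index. This contradicts Lemma 3.1, because $\eta_{i-1}(\mu_{ji})=1$ and $\eta_{i-1}(\mu_{j'i'})=0$. $\square$

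We now count the pairs. In the tree of $(j,i)$, descend from the root to a node which holds $\xi$ or $\zeta$, but has no child holding either. Assign the pair to the label $T$ of this node. There are three cases.

- The node meets both $\xi$ and $\zeta$. Then $(j,i)=(j^*(T),i^*(T))$ by Lemma 3.2.
- Its value is $\xi$. Then $j=j^*(T)$, and the value has bidegree $(d,d-1)$.
- Its value is $\zeta$. Then $i=i^*(T)$, and the value has bidegree $(M-d,M-d+1)$.

By exchange of subtrees, the bidegree of the value of a node depends only on its label. For a given $T$, the last two cases therefore exclude each other, and each of the three cases determines the pair. Hence at most two pairs are assigned to any term. At most one is assigned to $T_0$, for which only the first case occurs.

It follows that $|\mathcal P|\le4A+1$. With $\bar M=\min(M,N-1)$, we have
$$|\mathcal P|=\sum_{d=1}^{\bar M}(N-d)=\frac{\bar M(2N-\bar M-1)}2 .$$
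This proves the second main theorem.

**Theorem 3.3.** Let $N\ge2$ and $\bar M=\min(M,N-1)$. The number $A$ of additions in a monotone formula for $J_M(B)$ satisfies
$$A\ \ge\ \frac{\bar M(2N-\bar M-1)-2}{8}\ \ge\ \frac{\bar MN-2}{8}.$$
In particular, for $M<N$, the least cost of a monotone formula for $J_M(B)$ is $\Omega(MN)$ and $O(MN\log 2M)$.

**Remark 3.4.** If all of $J_1,\dots,J_M$ are required, a simpler argument shows that a monotone formula needs $M(N-1)$ additions, for every $M$ and $N$.

Return to the variables $q_i,e_i$, and replace every intermediate result by its part of lowest total degree in the $e_i$. This gives a monotone formula for the power sums $\sum_iq_i^{-p}$, $p=1,\dots,M$, with no more additions. Additions whose result is a single monomial can be dropped.

If a remaining sum is used for the $p$-th output, then the ratio of two of its monomials has the form $(q_i/q_j)^p$ with $i\ne j$. So it is used for no other output. The differences of the exponent vectors of each output span a space of dimension $N-1$. Each addition enlarges the span of the differences occurring within intermediate results by at most one dimension, and a multiplication does not enlarge it. Hence each output needs $N-1$ additions of its own.

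## 4 The minimal order of a subtraction-free linear recurrence relation

In this section, arbitrary divisions are allowed. A *subtraction-free function* is a quotient of two polynomials in the $q_i$ and $e_i$ with nonnegative real coefficients, the denominator being nonzero. Such a function is either identically zero or positive at all positive points.

A *realization of order $n$* consists of vectors $u,v$ of length $n$ and an $n\times n$ matrix $C$, all with subtraction-free entries, such that
$$J_p=u^\top C^{p-1}v,\qquad p=1,2,\dots . \tag{11}$$
Equivalently, $n$ quantities start from $v$, are updated linearly by $C$, and give each trace through the linear form $u^\top$. No restriction is placed on the cost of forming $u$, $v$ or $C$. If subtraction were allowed, a companion matrix would give order $N$.

Apply the bisection of Section 2.1 to $\{1,\dots,N\}$. The relation (5) uses $2|K|$ quantities for each divided interval $K$, and each single index uses one more. Thus there is a realization of order at most
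$$2N\lceil\log_2N\rceil+N. \tag{12}$$

For the lower bound, we set the $e_i$ to zero one after another and show that many quantities become superfluous each time. We use two classical facts on Jacobi matrices [5].

- The eigenvalues are simple, and none of them remains an eigenvalue when the first, or the last, row and column are deleted.
- Any set of distinct positive numbers is the spectrum of a Jacobi matrix. By Cholesky factorization, it is then the spectrum of some $B^\top B$ with positive $q_i$ and $e_i$.

**Lemma 4.1.** Let $\mathbf x=(q_1,e_1,q_2,\dots,e_{N-1},q_N)$, and let $\Psi(\lambda,\mathbf x)$ be a real polynomial. Suppose that, for every positive $\mathbf x$, it vanishes when $\lambda$ is the smallest eigenvalue of $B^\top B$. Then it vanishes when $\lambda$ is any eigenvalue of $B^\top B$.

*Proof.* We first show that $\chi=\det(\lambda I-B^\top B)$ is irreducible. By the Cauchy–Binet formula, its coefficient of $\lambda^{N-k}$ is $(-1)^k$ times the sum of the products of $k$ pairwise nonadjacent members of the list $\mathbf x$.

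Suppose that $\chi$ is a product of two polynomials, monic and of positive degree in $\lambda$. Both are homogeneous, and each member of $\mathbf x$ occurs in exactly one of them. Neither is a power of $\lambda$, since $\chi|_{\lambda=0}\ne0$. Hence some adjacent members $x,y$ occur in different factors.

Set the other members of $\mathbf x$ to zero. We obtain
$$\lambda^N-(x+y)\lambda^{N-1}=\lambda^{N-2}(\lambda-\kappa x)(\lambda-\kappa'y)$$
with constants $\kappa,\kappa'$. This is impossible, since it requires both $\kappa=\kappa'=1$ and $\kappa\kappa'=0$.

By Gauss's lemma, $\chi$ is irreducible over $\mathbb R(\mathbf x)$. If it did not divide $\Psi$, then some polynomial combination of $\chi$ and $\Psi$ would be a nonzero polynomial in $\mathbf x$ alone. By assumption, this polynomial would vanish at all positive points. Therefore $\chi$ divides $\Psi$. $\square$

For $Z\subset\{1,\dots,N-1\}$, let $B_Z$ be the block diagonal matrix obtained by setting $e_k=0$ for $k\in Z$. Let $n(Z)$ be the minimal order of a realization of its traces, in the remaining variables. It is finite, by (12) applied to each block.

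Fix $c\notin Z$ and write $\varepsilon=e_c$. Setting $\varepsilon=0$ divides one block of $B_Z$ into an upper block $B_1$ and a lower block $B_2$, of sizes $N_1$ and $N_2$.

Take a realization $(u,C,v)$ of order $n(Z)$. Associate with it a directed graph on the states $1,\dots,n(Z)$, a source and a sink. The nonzero $u_r$, $C_{rs}$ and $v_r$ are the weights of edges from the source to $r$, from $r$ to $s$, and from $r$ to the sink, respectively. By minimality, every state lies on a walk from the source to the sink.

Each edge weight has an integer order $\omega$ of vanishing at $\varepsilon=0$, possibly negative. Its leading coefficient is a nonzero subtraction-free function of the other variables. Leading coefficients cannot cancel, and each $J_p(B_Z)$ is a polynomial in $\varepsilon$. Hence the sum of the orders along any walk from the source to the sink is nonnegative.

It follows that the least sum $\pi_r$ of the orders along a walk from the source to $r$ exists, and that
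$$\pi_r\le\omega(u_r),\qquad \pi_s\le\pi_r+\omega(C_{rs}),\qquad 0\le\pi_r+\omega(v_r).$$
Replace $u_r$, $C_{rs}$ and $v_r$ by $\varepsilon^{-\pi_r}u_r$, $\varepsilon^{\pi_r-\pi_s}C_{rs}$ and $\varepsilon^{\pi_r}v_r$. This preserves (11). At each positive point of the other variables, we now have expansions
$$u=u^{[0]}+\varepsilon u^{[1]}+\cdots,\qquad C=C^{[0]}+\varepsilon C^{[1]}+\cdots,\qquad v=v^{[0]}+\varepsilon v^{[1]}+\cdots .$$
The triple $(u^{[0]},C^{[0]},v^{[0]})$ is a realization for $Z\cup\{c\}$. The first-order coefficients may have either sign.

Call a state *useful* if it lies on a walk from the source to the sink in the graph of $(u^{[0]},C^{[0]},v^{[0]})$. Let $E$ be the principal submatrix of $C^{[0]}$ on the states which are not useful. These states can be deleted, so
$$n(Z)\ge n(Z\cup\{c\})+\operatorname{size}(E). \tag{13}$$

**Lemma 4.2.** Fix positive values of the variables of $B_{Z\cup\{c\}}$. Suppose that the smallest eigenvalue $\lambda_0$ of $B_{Z\cup\{c\}}^\top B_{Z\cup\{c\}}$ is an eigenvalue of both $B_1^\top B_1$ and $B_2^\top B_2$. Then $\det(I-\lambda_0E)=0$.

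*Proof.* We express the generating function of the traces in two ways:
$$\sum_{p\ge1}J_p(B_Z)\lambda^{p-1}=-\frac{\partial}{\partial\lambda}\log\det(B_Z^\top B_Z-\lambda I)=u^\top(I-\lambda C)^{-1}v. \tag{14}$$
Let $\Gamma(\lambda)$ be the coefficient of $\varepsilon$ in (14). We compare the orders of its pole at $\lambda_0$ given by the two expressions.

Put $D_k=\det(B_k^\top B_k-\lambda I)$ for $k=1,2$. Let $\hat D_1$ be the first of these determinants with its last row and column deleted. Let $\hat D_2$ be the second with its first row and column deleted. An empty determinant is $1$. The determinant of the undivided block is
$$D_1D_2+\varepsilon\hat D_2(D_1-q_c\hat D_1),$$
and the other blocks do not depend on $\varepsilon$. Hence
$$\Gamma=-\frac{d}{d\lambda}\,\frac{\hat D_2(D_1-q_c\hat D_1)}{D_1D_2}.$$
At $\lambda_0$, the denominator has a double zero, and the numerator equals $-q_c\hat D_1\hat D_2\ne0$. Thus $\Gamma$ has a pole of order three.

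On the other hand, put
$$y^\top=(u^{[0]})^\top(I-\lambda C^{[0]})^{-1},\qquad z=(I-\lambda C^{[0]})^{-1}v^{[0]}.$$
The last expression in (14) gives
$$\Gamma=(u^{[1]})^\top z+y^\top v^{[1]}+\lambda\,y^\top C^{[1]}z. \tag{15}$$

Let $r$ be a useful state. Choose a walk from $r$ to the sink, with $k$ edges between states and weight $W>0$. By nonnegativity,
$$0\le W\bigl((u^{[0]})^\top(C^{[0]})^p\bigr)_r\le J_{p+k+1}(B_{Z\cup\{c\}})\le N\lambda_0^{-(p+k+1)},\qquad p\ge0 .$$
Therefore $y_r=O((\lambda_0-\lambda)^{-1})$ as $\lambda$ increases to $\lambda_0$. Since $y_r$ is rational, it has at most a simple pole there.

Suppose that $I-\lambda_0E$ is invertible. We have $y^\top(I-\lambda C^{[0]})=(u^{[0]})^\top$. The columns of this equation belonging to $E$ express the remaining components of $y$ through the useful ones and $(I-\lambda E)^{-1}$. Hence all components of $y$ have at most simple poles at $\lambda_0$.

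The same argument, with walks from the source, applies to $z$. By (15), the pole of $\Gamma$ then has order at most two, which is a contradiction. $\square$

Positivity controls only the smallest eigenvalue. The next lemma passes to the other eigenvalues by Lemma 4.1.

**Lemma 4.3.** We have $n(Z)\ge n(Z\cup\{c\})+\min(N_1,N_2)$.

*Proof.* Let $\mathbf x_1$, $\mathbf x_2$ and $\mathbf x_3$ be the variables of $B_1$, of $B_2$ and of the other blocks. Let $\alpha_1<\dots<\alpha_{N_1}$ and $\beta_1<\dots<\beta_{N_2}$ be the eigenvalues of $B_1^\top B_1$ and $B_2^\top B_2$. They are homogeneous of degree one in $\mathbf x_1$ and $\mathbf x_2$, respectively.

With new variables $s$ and $t$, write
$$\det\Bigl(I-\lambda E\Bigl(\frac\lambda s\mathbf x_1,\frac\lambda t\mathbf x_2,\mathbf x_3\Bigr)\Bigr)=\frac{\Psi(s,t,\lambda,\mathbf x_1,\mathbf x_2,\mathbf x_3)}{Q(s,t,\lambda,\mathbf x_1,\mathbf x_2,\mathbf x_3)}, \tag{16}$$
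where $\Psi$ and $Q$ are polynomials. Since $E$ has subtraction-free entries, we can take $Q$ positive at all positive points.

For $s=\alpha_1$ and $t=\beta_1$, both rescaled blocks have smallest eigenvalue $\lambda$. If $\lambda>0$ is small, no other block has a smaller eigenvalue, and Lemma 4.2 applies. Since $\Psi$ is a polynomial in $\lambda$, it follows that
$$\Psi(\alpha_1,\beta_1,\lambda,\mathbf x_1,\mathbf x_2,\mathbf x_3)=0$$
for all $\lambda$ and all positive $\mathbf x_1,\mathbf x_2,\mathbf x_3$.

Apply Lemma 4.1 in the variables $(s,\mathbf x_1)$, with the other arguments fixed. Then apply it in $(t,\mathbf x_2)$. We obtain
$$\Psi(\alpha_j,\beta_k,\lambda,\mathbf x_1,\mathbf x_2,\mathbf x_3)=0\qquad\text{for all } j,k .$$

Now choose $\mathbf x_1$ and $\mathbf x_2$ so that the two blocks have $\min(N_1,N_2)$ common eigenvalues. Setting $s=t=\lambda$ equal to any of them in (16), we see that each is a root of $\det(I-\lambda E(\mathbf x_1,\mathbf x_2,\mathbf x_3))$. This polynomial has constant term $1$ and degree at most $\operatorname{size}(E)$. Hence $\operatorname{size}(E)\ge\min(N_1,N_2)$, and (13) completes the proof. $\square$

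Let $L=\lceil\log_2N\rceil$. Start from $Z=\emptyset$. At each stage $k=0,\dots,L-1$, cut every block of size $a\ge2$ into blocks of sizes $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$, one block at a time. There are at most $2^k$ blocks before stage $k$. By Lemma 4.3, this stage lowers $n(Z)$ by at least
$$\sum_{\text{blocks}}\lfloor a/2\rfloor\ge\frac{N-2^k}2 .$$

After the last stage the matrix is diagonal. For distinct $q_i$, the function (14) then has $N$ poles, so the order is still at least $N$. Since $2^L<2N$,
$$n(\emptyset)\ge N+\frac{NL-2^L+1}{2}\ge\frac{NL}2 .$$
Together with (12), this gives the third main theorem.

**Theorem 4.4.** Let $n$ be the minimal order of a representation $J_p(B)=u^\top C^{p-1}v$, valid for all $p\ge1$ and all positive $q_i,e_i$, in which the entries of $u$, $C$ and $v$ are subtraction-free rational functions of the $q_i$ and $e_i$. Then
$$\tfrac12N\lceil\log_2N\rceil\le n\le2N\lceil\log_2N\rceil+N .$$

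**Remark 4.5.** It is enough to assume that a representation of order $n$ is correct for $p=1,\dots,n+N$. At each positive point, the difference of the two sides of (11) satisfies a linear recurrence relation of order $n+N$, so it then vanishes for all $p$.

## 5 Concluding Remarks

The cost $O(M^2N)$ of the formula in [15] can be lowered to $O(MN\log 2M)$ with the same kinds of operations. For $M<N$, no monotone formula has cost below the order $MN$, even if only the last trace is wanted. Among subtraction-free linear recurrence relations of the form (11), bisection attains the minimal order up to a constant factor.

Theorem 3.3 does not cover formulae which divide by computed sums. Theorem 4.4 allows such divisions, but it bounds the order of a recurrence relation, not the cost of an arbitrary formula. We have not determined whether general monotone formulae need the logarithmic factor.
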